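# A local limit theorem for the Discrete Fourier Transform Test at almost all even lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrete Fourier Transform Test (DFTT) of NIST SP800-22 counts the Fourier coefficients of an $n$-bit sequence that lie below a threshold. We derive the individual probabilities of this count for truly random bits, with total error $O(n^{-1+\varepsilon})$. The length $n$ must be even and have a divisor between an absolute constant and $\sqrt{\log n}$. This holds for almost all even $n$ and for all large powers of 2 and 10. For the same lengths we prove that the cumulative histogram of the power spectrum, with bins of probability at least $n^{-c}$, is close in total variation to an explicit rounded normal vector. The results are asymptotic, but the formula agrees with published simulations from $n=10^3$ to $n=10^6$.

## 1 Introduction

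A randomness test can be trusted only as far as the null distribution of its statistic is known. For DFTT, one of the tests in NIST SP800-22 [1], this distribution has been in question since the suite appeared.

Let $n=2m$, let $x_0,\dots,x_{n-1}$ be independent uniform signs, and put
$$\omega=e^{2\pi i/n},\qquad Z_j=\frac1{\sqrt n}\sum_{t=0}^{n-1}x_t\omega^{jt},\qquad N(T)=\#\{0\le j<m:\ |Z_j|^2<T\}.$$
DFTT has three steps.

1. Compute $N_1=N(\log 20)$.
2. Compute the p-value $\operatorname{erfc}(|d|/\sqrt2)$, where $d=(N_1-0.95m)/\sqrt{(0.95)(0.05)n/a}$.
3. Repeat for $M$ sequences and test whether the p-values are uniform. This is the second-level test.

The original value $a=2$ treated $N_1$ as binomial. Kim et al. [2] fitted $a=4$, and Pareschi et al. [3] fitted $a=3.8$. Iwasaki and Umeno [4] objected that a randomness test should not be calibrated with pseudorandom numbers, and that the form of $d$ itself had no justification. They judged the distribution of $N_1$ too difficult to derive and replaced $N_1$ by the variance of the power spectrum.

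Iwasaki [5] later obtained $a=3.7903$ by assuming that the power spectrum is uniform on the simplex given by Parseval's identity. Faÿ and Soulier [6] proved a central limit theorem for the empirical distribution of the periodogram, under a smoothness condition that excludes bits. A central limit theorem for bits would still leave two problems.

- The second-level test detects the discreteness of $N_1$, so it requires the individual probabilities. Haramoto [7] estimated the ten sums of them that are needed at $n=10^6$ by Monte Carlo simulation.
- Weak convergence says nothing about these probabilities. It does not even show that $N_1$ is odd about half of the time.

We solve both problems for almost all even lengths. Call an even $n$ **admissible** if it has a divisor $Q$ with $Q_0\le Q\le\sqrt{\log n}$, where $Q_0$ is an absolute constant fixed in Section 3. All large $2^k$, $10^k$ and $5\cdot10^k$ are admissible. So are almost all even numbers, because the density of integers with no prime factor in $[Q_0,y]$ tends to 0 as $y\to\infty$.

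Let $E$ be exponential with mean 1, and define
$$\Gamma_T(y)=\mathbf 1\{y<T\}-(1-e^{-T})+Te^{-T}(y-1),\qquad k_2=\mathbb E\,\Gamma_T(E)^2,\qquad k_3=\mathbb E\,\Gamma_T(E)^3,$$
$$\sigma^2=mk_2,\qquad \mu=(m-1)(1-e^{-T})+\operatorname{erf}\sqrt{T/2}+\tfrac14T(T-2)e^{-T},$$
$$q_n(k)=\frac{e^{-z^2/2}}{\sigma\sqrt{2\pi}}\Big(1+\frac{k_3}{6k_2\sigma}(z^3-3z)\Big),\qquad z=\frac{k-\mu}\sigma .$$

**Theorem 1.** Fix $T>0$ and $\varepsilon>0$. For admissible $n$,
$$\sup_{k\in\mathbb Z}|\mathbb P(N(T)=k)-q_n(k)|=O(n^{-3/2+\varepsilon}),\qquad \sum_{k\in\mathbb Z}|\mathbb P(N(T)=k)-q_n(k)|=O(n^{-1+\varepsilon}).$$

For $N_1$ the constants are $\mu\approx0.95m+0.0038$, $k_2\approx0.025064$ and $k_3\approx-0.005654$.

The second theorem gives a reference distribution for every test based on a moderately fine histogram of the spectrum. Call thresholds $0<T_1<\dots<T_B$ **$u$-separated** if $E$ falls in each of the $B+1$ resulting intervals with probability at least $1/u$. Write $\mathbf N=(N(T_1),\dots,N(T_B))$.

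**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n$ be admissible and let the thresholds be $n^c$-separated. Let $\mathbf G$ be normal with means $m(1-e^{-T_b})$ and covariance matrix $m\Sigma$, where
$$\Sigma_{ab}=\mathbb E\,\Gamma_{T_a}(E)\Gamma_{T_b}(E)=e^{-\max(T_a,T_b)}-(1+T_aT_b)e^{-T_a-T_b}.$$
Then the total variation distance between $\mathbf N$ and the coordinatewise rounding of $\mathbf G$ is $O(n^{-c})$.

The main difficulty is that changing one bit moves about $\sqrt n$ coefficients across the threshold, while we control the joint law of only a small power of $n$ coefficients. We therefore take about $\log n$ successive differences, each of which is almost invisible on one arc of frequencies. After differencing, few coefficients still matter.

Several ingredients have earlier sources. Edgeworth expansions for Fourier coefficients are used in [6], and the role of Parseval's identity is explained in [5]. Lemma 1 adapts Konyagin's use of Dobrowolski's theorem [8]; see [9] for related bounds at boundedly many frequencies. Repeated Cauchy–Schwarz is standard [10] and was used for local limit theorems in [11]. Integer polynomials that are small on an arc are studied in [12]. The passage from smoothness to total variation follows the idea of [13].

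Section 2 treats the joint distribution of Fourier coefficients. Section 3 bounds the characteristic function of $\mathbf N$, and Section 4 proves the theorems. Section 5 gives a corrected test, Section 6 compares the formula with published experiments, and Section 7 concludes. Throughout, $n$ is even and large, and constants $C,c>0$ may depend on the fixed parameters.

## 2 Joint distribution of Fourier coefficients

### 2.1 Setting

Fix $\beta>0$. Let $p\ge n^\beta$ be an even integer and let $\mathcal L$ be a possibly empty set of omitted positions. Assume
$$R:=p^{-2}\min\{n^{1/4},(n/|\mathcal L|)^{1/2}\}\ge p^{30}.$$
Thus $n\ge p^{128}$ and $|\mathcal L|\le n/p^{64}$. An index $0\le j<m$ is **low** if $\omega^j$ has order less than $p^{30}$, and **high** otherwise. There are at most $p^{60}$ low indices.

Let $\gamma_k(x)=\pi^{-k/2}e^{-|x|^2}$ on $\mathbb R^k$, and regard $\gamma=\gamma_2$ as a density on $\mathbb C$. Put $\chi_j(t)=\omega^{jt}$ for $0<j<m$ and $\chi_0(t)=(1+i(-1)^t)/\sqrt2$. The real and imaginary parts of these sequences are orthogonal, each with squared norm $n/2$. Define
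$$X_j=n^{-1/2}\sum_{t\notin\mathcal L}x_t\chi_j(t),\qquad Y_j=X_j+\eta_j\zeta_j .$$
Here the $\zeta_j$ are independent with density $\gamma$, and $\eta_j=p^4/\sqrt n$ for low $j$, while $\eta_j=0$ for high $j$.

We write $\|g\|$ and $\|g\|_1$ for the norms in $L^2(\gamma)$ and $L^1(\gamma)$, and introduce the seminorm
$$[g]=\sum_{1\le|\alpha|\le p^6}R^{-|\alpha|}\Big|\int g\,\partial^\alpha\gamma\Big| .$$
It vanishes on constants. Hermite polynomials satisfy
$$\int(\partial^\alpha\gamma_k)^2/\gamma_k\le(2|\alpha|)^{|\alpha|},\qquad |\partial^\alpha\gamma(z)|\le(2|z|+2|\alpha|)^{|\alpha|}\gamma(z).\tag{1}$$
The first bound shows, for fixed $k$, that
$$\text{the terms of }[g]\text{ with }|\alpha|\ge k\text{ have sum }O(\|g\|R^{-k}).\tag{2}$$
Using the second bound on $|z|\le p$ and the first on $|z|>p$ gives
$$[g]\le p^{-20}\|g\|_1+e^{-p}\sup|g|.\tag{3}$$

### 2.2 An arithmetic estimate

For a set $A$ of indices and $\xi\in\mathbb C^A$, put $y_t=n^{-1/2}\sum_{j\in A}\operatorname{Re}(\bar\xi_j\chi_j(t))$. By orthogonality, $\sum_ty_t^2=|\xi|^2/2$.

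**Lemma 1.** Suppose $|A|\le p$, $|\xi|\le e^{2p^3}$, and $|\xi_j|\ge\sqrt n/p$ for some high $j\in A$. Then $\prod_{t\notin\mathcal L}|\cos y_t|\le e^{-p^6}$.

*Proof.* Let $\ell=p^5$. Write $y_t/\pi=\sum_{z\in\Omega}c_zz^t$, where $\Omega$ consists of at most $2p$ distinct $n$-th roots of unity. For $z_0=\omega^j$ we have $|c_{z_0}|\ge1/(2\pi p)$.

Choose $a$ coprime to $n$ so that $z_0^a$ is at distance at least $\ell^{-6}$ from every other $z^a$, $z\in\Omega$, and from every root of unity of degree less than $\ell$. A random $a$ works. Indeed, there are $O(\ell^4)$ conditions, and each fails with probability $O(\ell^{-6}\log n)$. This follows because $z_0$ has order at least $\ell^6$, $(z/z_0)^a\ne1$, and at least a proportion $c/\log n$ of the $k$-th roots of unity are primitive when $k\le n$.

Evaluate the $2^\ell$ polynomials of degree less than $\ell$ with coefficients 0 or 1 at the points $z^a$. The resulting vectors lie in $e^{O(p^4)}<2^\ell$ boxes of side $e^{-3p^3}$. Subtract two polynomials in the same box and divide by a signed power of $X$. This gives a monic $P$ with coefficients in $\{0,\pm1\}$, with $P(0)\ne0$ and $|P(z^a)|\le2e^{-3p^3}$ for $z\in\Omega$.

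Suppose that for some $t$, every $w_k=y_{t+ka}/\pi$ with $0\le k<\ell^{10}$ is within $1/(2\ell)$ of an integer $I_k$. Let $S$ be the shift in $k$. Wherever it is defined, $P(S)I$ is an integer of modulus at most $1/2+o(1)$, so it is zero. Extend $I$ by this recurrence, and let $P_0\mid P$ be its minimal polynomial.

We claim that all roots of $P_0$ are roots of unity. For a root $\alpha$, applying $P_0(S)/(S-\alpha)$ to $I$ gives a sequence $b_\alpha\alpha^k$. By minimality, $b_\alpha$ is a nonzero algebraic integer. The roots of $P$ have modulus at most 2, so $|b_\alpha\alpha^k|\le e^{3\ell}$ for $0\le k\le\ell^{10}-\ell$. The conjugates of $b_\alpha$ obey the same bound, and taking the norm gives $|b_\alpha|\ge e^{-3\ell^2}$. Hence every root has modulus at most $1+O(\ell^{-8})$. By Dobrowolski's theorem [14], a nonzero algebraic integer of degree at most $\ell$ that is not a root of unity has a conjugate of modulus at least $1+c\ell^{-2}$. The claim follows.

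Now put
$$\mathcal D(X)=\ell^{-8}\sum_{0\le k<\ell^8}(X/z_0^a)^k,\qquad F(X)=\prod_\zeta\frac{\mathcal D(X)-\mathcal D(\zeta)}{1-\mathcal D(\zeta)} .$$
The product runs over the roots of $P_0$ with multiplicity and over the $z^a$ with $z\ne z_0$. It has at most $2\ell$ factors, and $|\mathcal D(\zeta)|\le2\ell^{-2}$. So $\deg F<\ell^{10}$, and the moduli of its coefficients have sum at most 2. We have $F(S)I=0$ and $(F(S)w)_0=c_{z_0}z_0^t$. Therefore $|c_{z_0}|\le1/\ell$, a contradiction.

Averaging over $t$, at least $n/\ell^{10}$ positions satisfy $\operatorname{dist}(y_t/\pi,\mathbb Z)>1/(2\ell)$. At least half of them lie outside $\mathcal L$, and each has $|\cos y_t|\le e^{-1/\ell^2}$. The product is at most $\exp(-n/(2p^{60}))$. ∎

### 2.3 Expansion of the density

**Lemma 2.** Let $D$ be a large integer, $k\le2D$ and $\rho\ge D^{10}$. Let $X\in\mathbb R^k$ have characteristic function $\varphi$, with $\mathbb P(|X|>e^D)\le e^{-D^4}$. Let $\psi(\xi)=\sum\psi_\alpha\xi^\alpha$ be holomorphic and bounded by 2 on the polydisc of radius $\rho$. Suppose
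$$\int_{|\xi|\le D^3}|\varphi-e^{-|\xi|^2/4}\psi|+\int_{|\xi|>D^3}|\varphi|\le e^{-D^5}.$$
Then the density of $X$ is within $O(e^{-D^4})$ in $L^1$ of
$$\nu=\sum_{|\alpha|\le D^6}\psi_\alpha(i\partial)^\alpha\gamma_k .$$
Moreover $|\psi_\alpha|\le2\rho^{-|\alpha|}$ and $\int|\nu-\psi_0\gamma_k|=O(D^{-6})$.

*Proof.* The coefficient bound is Cauchy's estimate. With (1) it gives $\|\nu/\gamma_k-\psi_0\|_{L^2(\gamma_k)}=O(D^{-6})$.

Put $\tau=\sum_l|\xi_l|/\rho$. The Taylor polynomial of $\psi$ of degree $D^6$ has modulus at most $2(1+\tau)^{D^6}\le2e^{|\xi|}$. For $|\xi|\le D^3$ it differs from $\psi$ by at most $2\sum_{a>D^6}\tau^a\le e^{-D^6}$. By Fourier inversion, the density differs from $\nu$ by at most $2e^{-D^5}$ everywhere.

The ball $|x|\le e^D$ has volume $e^{O(D^2)}$. Outside it, use the hypothesis for $X$ and Cauchy–Schwarz for $\nu$. ∎

Call $g:\mathbb C\to\mathbb C$ **$K$-tame** if $|g|\le K$ and there are at most $n$ circles or lines such that $g$ is $K$-Lipschitz on each segment avoiding them.

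**Lemma 3.** Let $1\le|A|\le p$, and let the $g_j$ be $n$-tame with $\int g_j\gamma=0$. Then
$$\Big|\mathbb E\prod_{j\in A}g_j(Y_j)\Big|\le2\prod_{j\in A}[g_j]+e^{-p^2}.\tag{4}$$
If $\mathcal L=\emptyset$ and $j$ is high, then
$$\mathbb Eg_j(Y_j)=-\frac1{32n}\int g_j\,\Delta^2\gamma+O(\|g_j\|R^{-6}+e^{-p^2}).\tag{5}$$

*Proof.* Put $s=e^{-p^3}$ and $Y'_j=Y_j+s\zeta'_j$, with new independent $\zeta_j'$ of density $\gamma$. Identify $\mathbb C^A$ with $\mathbb R^{2|A|}$. The characteristic function of $(Y_j')_{j\in A}$ is $\varphi=e^{-|\xi|^2/4}\psi$, where
$$\log\psi=\sum_{t\notin\mathcal L}\Big(\log\cos y_t+\frac{y_t^2}2\Big)+\sum_{t\in\mathcal L}\frac{y_t^2}2-\frac14\sum_{j\in A}(\eta_j^2+s^2)\,\xi_j\cdot\xi_j .$$
On the complex polydisc of radius $R$ we have $|y_t|\le2pR/\sqrt n$ and $\sum|y_t|^2\le pR^2$. All three sums are therefore $o(1)$ there.

For real $\xi$ with $p^3<|\xi|\le e^{2p^3}$ we have $|\varphi|\le e^{-p^6/5}$. If some $|\xi_j|\ge\sqrt n/p$, this follows from Lemma 1 when $j$ is high, and from the factor $e^{-\eta_j^2|\xi_j|^2/4}$ when $j$ is low. Otherwise all $|y_t|\le1$, and $\cos y\le e^{-y^2/2}$ gives $|\varphi|\le e^{-|\xi|^2/5}$. This region has volume $e^{O(p^4)}$. Beyond it, use $|\varphi|\le e^{-s^2|\xi|^2/4}$.

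Thus Lemma 2 applies with $D=p$ and $\rho=R$. Integrating $\prod g_j$ against $\nu$ gives at most $2\prod[g_j]$ in modulus. In the setting of (5), $\sum y_t^4=3|\xi|^4/(8n)$. So the Taylor polynomial of $\psi$ of degree 5 is $1-|\xi|^4/(32n)$, up to coefficients $O(s^2)$, and (2) bounds the remaining terms.

It remains to replace $Y'_j$ by $Y_j$. The bounds above with $A=\{j\}$ give $\int|\varphi|=O(1)$, so $Y_j'$ has bounded density. Also $\mathbb P(|Y_j'|>n)\le e^{-n}$. Hence $Y'_j$ lies within $\sqrt s$ of an exceptional curve with probability $O(n^2\sqrt s)$. The replacement changes the expectation by at most $n^{O(p)}\sqrt s=o(e^{-p^2})$. ∎

### 2.4 A product formula

**Lemma 4.** Let $G_j$, $j\in J$, be 7-tame with $\int G_j\gamma=0$. Suppose
$$\max_j\|G_j\|\le1/p,\qquad\sum_j\|G_j\|^2\le p^2,\qquad\sum_j[G_j]\le1/p .$$
Put
$$a_j=\int e^{iG_j}\gamma,\qquad g_j=\frac{e^{iG_j}}{a_j}-1,\qquad\Psi=\sum_{A\subset J,\ |A|\le p}\mathbb E\prod_{j\in A}g_j(Y_j).$$
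Then $\Psi=1+O(1/p)$. If moreover the $G_j$ are real and $\sum\|G_j\|^2\le\sqrt p$, then
$$\mathbb E\exp\Big(i\sum_jG_j(Y_j)\Big)=\Psi\prod_ja_j+O(e^{-p/2}).$$

*Proof.* Replace $G_j$ by $\tau G_j$, with $\tau$ complex and $|\tau|\le e$. Then $a_j(\tau)=1+O(\|G_j\|^2)$, and (3) gives
$$[g_j(\tau)]\le C\big([G_j]+p^{-20}\|G_j\|^2+e^{-p}\big).$$
Summing (4) over at most $n^p$ sets gives $\Psi(\tau)=1+O(1/p)$.

Under the further hypotheses, $\Phi(\tau)=\Psi(\tau)\prod a_j(\tau)$ is holomorphic and bounded by $e^{C\sqrt p}$. Its $k$-th Taylor coefficient is thus at most $e^{C\sqrt p-k}$ in modulus.

Let $W=\sum G_j(Y_j)$. Without the restriction $|A|\le p$, the function $\Phi(\tau)$ would equal $\mathbb Ee^{i\tau W}$. Since $g_j(0)=0$, the two functions have the same Taylor coefficients through order $p$. In particular $\mathbb EW^p/p!\le e^{C\sqrt p-p}$. As $W$ is real and $p$ is even, both $\mathbb Ee^{iW}$ and $\Phi(1)$ are within $2e^{C\sqrt p-p}$ of the common Taylor polynomial of degree $p-1$ at $\tau=1$. ∎

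## 3 Decay of the characteristic function

**Proposition 5.** Fix $0<\varepsilon\le10^{-3}$, put $u=n^{\varepsilon/10^6}$, and let the thresholds be $u$-separated. Let $\theta\in[-\pi,\pi]^B$ satisfy $\vartheta:=\max_b|\theta_b|\ge n^{-1/2+\varepsilon}$. If $\vartheta\le n^{-1/4}$ or $n$ is admissible, then for large $n$
$$|\mathbb Ee^{i\theta\cdot\mathbf N}|\le e^{-u^3}.$$

When $\vartheta>n^{-1/4}$, the statement for $\varepsilon=10^{-3}$ implies all the others, so we take $\varepsilon=10^{-3}$ in that range. This is why $Q_0$ will be absolute. Put
$$\kappa=\varepsilon/10^4,\qquad U=n^\kappa=u^{100},\qquad\lambda=\frac U{\vartheta^2n},\qquad k_0=\lceil10/\varepsilon\rceil,$$
and let $p$ be the least even integer at least $U^{20}$. Note that $U/(\pi^2n)\le\lambda\le Un^{-2\varepsilon}$.

### 3.1 Blocks

A **block** is a set of positions together with a partition of its sign patterns into classes. We draw a first copy of its signs uniformly, and a second copy uniformly from the class of the first. Each copy is uniform, and the two are independent given the class. Different blocks are drawn independently. Let $v_{lj}$ be the change in $Z_j$ when block $l$ passes from its first copy to its second.

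**Lemma 6.** Under the hypotheses of Proposition 5, there are $K$ disjoint blocks of total size at most $n^{1-\varepsilon}$, with $K\ge k_0$ and $2^K\le u$, such that $v_{1j}=0$ for all low $j$. With probability at least $1-e^{-u^5}$ they satisfy:

(a) each copy of each block contributes at most $n^{-2\varepsilon/3}$ in modulus to each $Z_j$;

(b) $\min_l|v_{lj}|\le U^4\lambda$ for every $0\le j<m$;

(c) $\min_l|v_{lj}|\ge\lambda$ for at least $n/u$ of these indices.

We need the following estimate for the construction.

**Lemma 7.** Let $U\le L\le h$. Let $P(z)=\sum_{s<L}a_sz^s$ have i.i.d. symmetric coefficients in $\{0,\pm2\}$, with $\mathbb P(a_s\ne0)\ge u^{-1/2}$. With probability at least $1-Ce^{-cL/u^3}$, we have $|P|>\sqrt L/u$ at all but a proportion $O(u^{-1/2})$ of the $h$-th roots of unity.

*Proof.* For $k=1,2$ put $F_k=h^{-1}\sum_{z^h=1}(u|P(z)|/\sqrt L-k)_+$. The exceptional proportion is at most $1-F_1+F_2$. Apply the Berry–Esseen theorem to whichever of $\operatorname{Re}P(z)$ and $\operatorname{Im}P(z)$ has larger variance. It gives $\mathbb P(|P(z)|\le2\sqrt L/u)=O(u^{-3/4})$, so $\mathbb E(1-F_1+F_2)=O(u^{-3/4})$.

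Each $F_k$ is convex in the coefficients, and is $u/\sqrt L$-Lipschitz by Parseval's identity. Talagrand's inequality [15] says that a convex 1-Lipschitz function of independent variables in $[-2,2]$ deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$. Apply it to a deviation $u^{-1/2}$ of $F_k$. ∎

### 3.2 Construction of the blocks

We now prove Lemma 6. Put $\Lambda=\lambda\sqrt n$.

**Type A.** Take $k_0$ consecutive intervals of length $\lfloor n^{1-2\varepsilon}\rfloor$, starting at 0. The class of each records the sums of its signs over all residue classes to all moduli less than $p^{30}$. Then $v_{lj}=0$ for low $j$, and there are at most $e^{p^{61}}$ classes.

Suppose an event has probability $\epsilon_0$ for two fully independent copies. For our two copies, its probability jointly with a class of probability $\pi_0$ is at most $\min(\pi_0,\epsilon_0/\pi_0)\le\sqrt{\epsilon_0}$. Lemma 7 therefore shows that, with probability at least $1-e^{-\sqrt n}$, these blocks have $|v_{lj}|\ge n^{-\varepsilon}/(2u)\ge\lambda$ for all but $O(nu^{-1/2})$ values of $j$. Hoeffding's inequality, applied to each copy, gives (a) except with probability $Cne^{-cU^2}$.

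**Case I: $\Lambda\ge U^{-2}$.** This includes all $\vartheta\le n^{-1/4}$. Add an interval of length $L=\lceil\max(U,u^2\Lambda^2)\rceil\le n^{1-2\varepsilon}$, with a single class. Hoeffding's inequality gives (a) and $\sqrt n|v_{lj}|\le U\sqrt L\le U^4\Lambda$ for all $j$. Lemma 7 gives $\sqrt n|v_{lj}|\ge\sqrt L/u\ge\Lambda$ for all but $O(nu^{-1/2})$ values of $j$. The failure probabilities are $o(e^{-u^5})$, so this case is complete.

**Case II: $\Lambda<U^{-2}$.** Here $\vartheta>n^{-1/4}$, so $n$ is admissible and $\kappa=10^{-7}$. Write $n=Qh$ with $Q_0\le Q\le\sqrt{\log n}$, and put $H=\sqrt Q$. Let $r$ be the largest integer with $H^{-r}\ge U\Lambda$. Then $r\ge1$ and $H^r\le n$. Consequently
$$U\ge H^{\kappa r},\qquad r\le\log n,\qquad 2^r\le\sqrt u,\tag{6}$$
provided $Q_0$ is large.

Column $s$ is the set $\{s,s+h,\dots,s+(Q-1)h\}$. We use only columns with $h/2\le s<h$, which avoid the blocks of type A. If $Q\mid j$, a column contributes to $\sqrt nZ_j$ its sum of signs times $\omega^{js}$. If $Q\nmid j$, a constant column contributes 0. The remaining blocks have at most $2QU$ positions each, so they satisfy (a).

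**Type B.** Take $\lceil U\rceil$ consecutive columns. The class records which columns are constant and the contents of the others. Then $v_{lj}=0$ unless $Q\mid j$. For $Q\mid j$ we have $\sqrt n|v_{lj}|=Q|P(\omega^j)|$, with $P$ as in Lemma 7 and $\mathbb P(a_s\ne0)=2^{-Q}\ge u^{-1/2}$. Except with probability $o(e^{-u^5})$, this is at least $\Lambda$ for all but $o(h)$ multiples of $Q$.

**Type C.** Divide the upper half circle into $r$ equal arcs. For each arc take a block of $\ell=\lceil u^6\rceil$ consecutive columns. Let $w_0,\dots,w_{\ell-1}$ be its column sums, and put $w(z)=\sum w_sz^s$.

Put $\ell'=\lceil(1+\kappa/4)\ell\rceil$ and $\epsilon_1=UH^{-r}$. The class records $w$ at the $\ell'$-th roots of unity within angle $2\pi\ell^{-1/2}$ of the arc, with real and imaginary parts rounded to the nearest multiple of $\epsilon_1$. Let $P$ be the difference of the polynomials $w$ of the two copies. Then $\sqrt n|v_{lj}|=|P(\omega^j)|$ for $Q\mid j$.

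We first show that $P$ is small on the whole arc. Fix a smooth $\chi$ equal to 1 on $[0,1]$ and supported in $(-\kappa/8,1+\kappa/8)$. Put $\mathcal K(x)=\sum_{s\in\mathbb Z}\chi(s/\ell)e^{2\pi isx}$. Then
$$P(e^{2\pi ix})=\frac1{\ell'}\sum_{a=0}^{\ell'-1}P(e^{2\pi ia/\ell'})\,\mathcal K(x-a/\ell'),\qquad|\mathcal K(x)|\le C_k\ell\,(1+\ell\operatorname{dist}(x,\mathbb Z))^{-k}$$
for every fixed $k$. On the arc, the recorded points contribute $O(\epsilon_1)$. The other points contribute $O(n^{-2})$, since $\ell$ is a fixed power of $n$. Hence $|P|\le C\epsilon_1\le CHU^2\Lambda\le U^4\Lambda$ on the arc. Together with type B, this proves (b).

At most $(1+\kappa/3)\ell/r$ real numbers are recorded. By (6), each takes at most $\max(1,6\ell Q/\epsilon_1)\le H^{r(1-\kappa/2)}$ values. So there are at most $H^{\ell(1-\kappa/6)}$ classes. Every value of $w$ has probability at most $H^{-\ell}$. Summing over classes gives, for every fixed polynomial $P_1$,
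$$\mathbb P(P=P_1)\le H^{-\kappa\ell/6}.\tag{7}$$
Also $\mathbb Ee^{w_s^2/(4Q)}\le\sqrt2$. Thus the squared coefficients of $P$ have sum at most $32\ell H^2$, except with probability $2e^{-\ell}$.

To prove (c), we must show that the sets where these $r$ polynomials are much smaller than $\epsilon_1$ do not cover the circle. Measure on the circle is normalized to total mass 1.

**Lemma 8.** Consider the integer polynomials $P$ of degree less than $\ell$ whose squared coefficients have sum at most $32\ell H^2$. At most $C_0^\ell$ of them satisfy $|P|\le H^{-r}U^{-1}$ on a set of measure at least $(1-\kappa/10)/r$. The constant $C_0$ does not depend on $Q$.

*Proof.* Let $P\ne0$ be such a polynomial. Reflect its zeros to obtain $P^*(z)=c^*\prod(1-\alpha z)$ with all $|\alpha|\le1$ and $|P^*|=|P|$ on the circle. Put $\tau=\kappa^2/80$ and $\rho=1-\tau/\ell$.

For $|z|=1$ we have $|1-\alpha\rho z|\ge\rho|1-\alpha z|$. So $\log|P^*(\rho z)/P(z)|$ is at least $-2\tau$, and it has mean zero. By Markov's inequality and (6), it exceeds $\frac14\log U$ on a set of measure at most $\kappa/(10r)$. Hence
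$$|P^*(\rho z)|\le H^{-r}U^{-3/4}$$
on a set of measure at least $(1-\kappa/5)/r$.

The function $V=\log(n/|P^*|)$ is positive and harmonic in the disc. Let $z$ lie in the set just found, and let $z'$ on the circle satisfy $|z'-z|\le\tau^2/\ell$. Harnack's inequality gives $V(\rho z')\ge(1-2\tau)\log(nH^rU^{3/4})$. Therefore
$$|P(z')|\le e^{2\tau}n^{6\tau}H^{-r}U^{-3/4}\le H^{-r(1+\kappa/2)}=:\epsilon_2 .$$
Fix a partition of the circle into $\lceil2\pi\ell/\tau^2\rceil$ equal arcs. We have shown that $|P|\le\epsilon_2$ on a union $\mathcal E$ of these arcs of measure at least $(1-\kappa/5)/r$. There are at most $C^\ell$ possible unions.

Fix $\mathcal E$. Put $W=H^{-2}\epsilon_2^{-2}$ on $\mathcal E$ and $W=H^{-2}$ elsewhere, and write $\|F\|_W^2=\int|F|^2W$. Then $\|P\|_W^2\le33\ell$ and
$$\int\log W\ge2\big((1-\kappa/5)(1+\kappa/2)-1\big)\log H\ge0 .$$
Every monic $F$ has $\int\log|F|\ge0$, so Jensen's inequality gives $\|F\|_W\ge1$. This is the easy half of Szegő's theorem. It shows that the Gram–Schmidt lengths of $1,z,\dots,z^{\ell-1}$ over $\mathbb R$ are at least 1. Summing over integer coefficients, starting with the constant term, we obtain
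$$\sum_Fe^{-\|F\|_W^2}\le\Big(\sup_x\sum_{k\in\mathbb Z}e^{-(k+x)^2}\Big)^\ell\le3^\ell .$$
So at most $(3e^{33})^\ell$ polynomials correspond to $\mathcal E$. ∎

Fix $Q_0$ so large that (6) holds and $C_0Q_0^{-\kappa/12}\le e^{-1}$. By (7) and Lemma 8, except with probability $3re^{-\ell}$, the $r$ sets $\{|P|\le H^{-r}U^{-1}\}$ have total measure at most $1-\kappa/10$. Their union consists of $O(r\ell)$ arcs. Hence at least $\kappa h/11$ of the $h$-th roots of unity avoid it, and there all $r$ polynomials exceed $\Lambda$ in modulus.

Types A and B exclude only $o(h)$ of these points. By symmetry under conjugation, at least $\kappa h/30\ge n/u$ indices $0<j<m$ remain. This proves (c). Finally $K=k_0+1+r$ satisfies $2^K\le u$ by (6), and Lemma 6 is proved. ∎

### 3.3 Proof of Proposition 5

Put $f(z)=\sum_b\theta_b\mathbf 1\{|z|^2<T_b\}$, so that $\theta\cdot\mathbf N=\sum_{j<m}f(Z_j)$. Separation gives $B\le u$. It also shows that the radii $\rho_b=\sqrt{T_b}$ lie in $[u^{-1/2},\sqrt{\log u}]$ and are at least $u^{-2}$ apart.

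Let $\mathcal L$ be the union of the blocks. Then $R\ge n^{\varepsilon/2}/p^2\ge p^{30}$, so Section 2 applies. Let $v_{0j}$ be the total contribution of the first copies to $Z_j$, and define
$$F_j(z)=\sum_{e\in\{0,1\}^K}(-1)^{|e|}f\Big(z+v_{0j}+\sum_{l=1}^Ke_lv_{lj}\Big).$$
For low $j$ this vanishes, because $v_{1j}=0$.

Given the classes and the signs outside $\mathcal L$, the blocks are independent. Apply Cauchy–Schwarz once for each block, duplicating that block, and then apply Jensen's inequality. This gives
$$|\mathbb Ee^{i\theta\cdot\mathbf N}|^{2^K}\le\mathbb E\,\Big|\mathbb E'\exp\Big(i\sum_{j\text{ high}}F_j(Y_j)\Big)\Big|,\tag{8}$$
where $\mathbb E'$ averages over the signs outside $\mathcal L$.

Fix copies satisfying (a)–(c). All shifts in $F_j$, and all $v_{lj}$, have modulus at most $\delta=n^{-\varepsilon/2}$. We call the $2^K$ arguments of $f$ the vertices.

*Upper bounds.* We have $|F_j|\le u^2\vartheta$. Pair the vertices along the shortest $v_{lj}$, $l\ge1$. Then $F_j(z)=0$ unless one of the circles separates a pair. By (b), this happens on a set of $\gamma$-measure $O(u^2U^4\lambda)=o(1)$. Hence
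$$\|F_j\|^2\le Cu^6U^4\vartheta^2\lambda\le U^6/n .$$
In $\int F_j\partial^\alpha\gamma$, move the differences onto $\partial^\alpha\gamma$ and bound $k_0$ of them by derivatives. By (1), this gives $[F_j]\le Cu^2\delta^{k_0}\le n^{-4}$.

Let $\tilde F_j$ be the reduction of $F_j$ modulo $2\pi$ to $(-\pi,\pi]$, and put $G_j=\tilde F_j-\int\tilde F_j\gamma$. Then $G_j$ is 7-tame and $\|G_j\|\le\|F_j\|$. Since $|\tilde F_j-F_j|\le F_j^2$, (3) gives $\sum[G_j]\le1/p$. By Lemma 4, the inner expectation in (8) has modulus at most
$$2\prod_j\Big|\int e^{iF_j}\gamma\Big|+O(e^{-p/2}).\tag{9}$$

*Cancellation.* Take $b$ with $|\theta_b|=\vartheta$ and an index $j$ as in (c); such an index is high. For at least half of the angles $\phi$, we have $|\operatorname{Re}(e^{-i\phi}v_{lj})|\ge|v_{lj}|/u$ for every $l\ge1$. Fix such an angle, and let $z=\rho e^{i\phi}$ with $|\rho-\rho_b|\le2\delta$.

Within distance $\delta$ of $z$, the gradient of the modulus is $e^{i\phi}+O(\delta\sqrt u)$. So changing $e_l$ from 0 to 1 changes the modulus of a vertex by $(1+o(1))\operatorname{Re}(e^{-i\phi}v_{lj})$. It follows that one vertex, whose label does not depend on $\rho$, is farther from 0 than all others by at least $\lambda/(2u)$.

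The modulus of this vertex is a 1-Lipschitz function of $\rho$ that passes from below $\rho_b$ to at least $\rho_b+\delta$. Hence, for a set of $\rho$ of length at least $\lambda/(2u)$, exactly one vertex lies outside the circle of radius $\rho_b$. No other circle separates the vertices, so $F_j(z)=\pm\vartheta$.

Integrating in polar coordinates, $F_j=\pm\vartheta$ on a set of $\gamma$-measure at least $\lambda u^{-3}$. Since $F_j=0$ on a set of measure at least $1/2$,
$$\Big|\int e^{iF_j}\gamma\Big|^2\le1-(1-\cos\vartheta)\lambda u^{-3}\le1-\frac{cU}{nu^3}.$$
There are at least $n/u$ such indices, so the product in (9) is at most $e^{-cU/u^4}$. Including the exceptional event of Lemma 6, the right side of (8) is at most $2e^{-u^5}$. As $2^K\le u$, the proposition follows. ∎

## 4 Distribution of $N_1$ and of the histogram

In this section $\mathcal L=\emptyset$, so $R=n^{1/4}/p^2$. We have $X_j=Z_j$ for $j\ge1$ and $X_0=(Z_0+iZ_m)/\sqrt2$. Parseval's identity reads $\sum_{j<m}|X_j|^2=m$.

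For a threshold $T$ and $j\ge1$, let $\Gamma_{T,j}(z)$ be
$$\mathbf 1\{|z|^2<T\}+Te^{-T}\min(|z|^2,p)$$
minus its $\gamma$-mean. Define $\Gamma_{T,0}$ in the same way, with the indicator $\mathbf 1\{2(\operatorname{Re}z)^2<T\}$. By Hoeffding's inequality, all $|X_j|^2\le p$ except with probability $O(ne^{-p/2})$. On that event Parseval's identity gives
$$N(T)=\mu'+\sum_{j<m}\Gamma_{T,j}(X_j)+O(ne^{-p}),\qquad\mu'=(m-1)(1-e^{-T})+\operatorname{erf}\sqrt{T/2}.\tag{10}$$

Every $\Gamma_{T,j}$ is even. For $j\ge1$ it is radial, and it is orthogonal to $|z|^2$ up to $O(e^{-p/2})$, because $\mathbb E[E\,\Gamma_T(E)]=0$. Hence (2) gives
$$[\Gamma_{T,j}]=O(R^{-4})\quad(j\ge1),\qquad[\Gamma_{T,0}]=O(R^{-2}).\tag{11}$$

### 4.1 Proof of Theorem 1

Let $\varepsilon$ be small, and let $p$ be the least even integer at least $n^{5\varepsilon}$. The notation $\tilde O$ allows a factor $p^C$ with $C$ absolute. Suppose $|\theta|\le n^{-1/2+\varepsilon}$.

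For low $j$, we have $|X_j-Y_j|\le p^5/\sqrt n$ except with probability $e^{-p^2}$. By the Berry–Esseen theorem in the plane [16], the law of $X_j$ differs from $\gamma$ by $O(n^{-1/2})$ on convex sets. Thus $X_j$ lies within $p^5/\sqrt n$ of a discontinuity with probability $\tilde O(n^{-1/2})$. Replacing $X_j$ by $Y_j$ in (10) therefore changes the characteristic function by $\tilde O(1/n)$.

By (11), Lemma 4 applies to $G_j=\theta\Gamma_{T,j}$. Taylor expansion gives
$$\prod_ja_j=e^{-\sigma^2\theta^2/2}\Big(1+\frac{mk_3(i\theta)^3}6\Big)+\tilde O(1/n).$$

We next evaluate $\Psi$. The function $g_j$ equals $i\theta\Gamma_{T,j}$ plus an even function of norm $O(\theta^2)$. By (2) and (11), $[g_j]=\tilde O(n^{-3/2})$ for $j\ge1$ and $[g_0]=\tilde O(1/n)$. By (4), the sets with $|A|\ge2$ and the low singletons contribute $\tilde O(1/n)$ in total.

For high $j$, use (5) and $\Delta^2\gamma=32(1-2|z|^2+|z|^4/2)\gamma$:
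$$\mathbb Eg_j(Y_j)=-\frac{i\theta}n\int_0^T\Big(1-2y+\frac{y^2}2\Big)e^{-y}dy+\tilde O(n^{-2})=\frac{i\theta\,T(T-2)e^{-T}}{2n}+\tilde O(n^{-2}).$$
Summing gives $\Psi=e^{i\theta(\mu-\mu')}+\tilde O(1/n)$. Therefore
$$\mathbb Ee^{i\theta N(T)}=e^{i\mu\theta-\sigma^2\theta^2/2}\Big(1+\frac{mk_3(i\theta)^3}6\Big)+\tilde O(1/n).$$

The main term is the Fourier transform of $q_n$ on $\mathbb R$, and its integral over $|\theta|>n^{-1/2+\varepsilon}$ is smaller than any power of $n$. For $n^{-1/2+\varepsilon}\le|\theta|\le\pi$ we use Proposition 5. Fourier inversion then gives
$$\mathbb P(N(T)=k)=q_n(k)+\tilde O(n^{-3/2})$$
uniformly in $k$.

Summed over $|k-\mu|\le\sigma\log n$, the error is $\tilde O(1/n)$. Outside this range $\sum|q_n(k)|=O(1/n)$, and Poisson summation gives $\sum_kq_n(k)=1+O(1/n)$. So the true probability outside the range is also $\tilde O(1/n)$. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

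### 4.2 Proof of Theorem 2

Take $\varepsilon=10^{-5}$ and $u=n^{10^{-11}}$. We prove the bound $O(1/u)$ for $u$-separated thresholds.

*Step 1: invariance under small shifts.* Put $\theta_0=n^{-1/2+\varepsilon}$. Let $\mathcal K$ be the kernel on $\mathbb Z$ with Fourier transform $\chi(\theta/\theta_0)$, where $\chi$ is smooth, equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Then
$$\sum_k|\mathcal K(k+1)-\mathcal K(k)|=O(\theta_0),\qquad\sum_{|k|>n}|\mathcal K(k)|=O(1/n).$$
Convolve the law of $\mathbf N$ with $\mathcal K$ in one coordinate. By Proposition 5, each value changes by $O(e^{-u^3})$. The change in $\ell^1$ is thus $O((5n)^Be^{-u^3}+1/n)=O(1/n)$. It follows that
$$d_{TV}(\mathbf N+\mathbf k,\mathbf N)\le C\theta_0\sum_b|k_b|\qquad(\mathbf k\in\mathbb Z^B).\tag{12}$$

*Step 2: nondegeneracy.* The number $\theta^{\mathsf T}\Sigma\theta$ is the mean square of a step function minus an affine function of $E$. The step function has a jump of size $|\theta_b|$ at $T_b$. It is constant on an interval of length $1/u$ on each side, and there the density of $E$ is at least $1/(eu)$. So $\theta^{\mathsf T}\Sigma\theta\ge c\theta_b^2u^{-2}$ for every $b$, and all eigenvalues of $\Sigma$ are at least $cu^{-3}$.

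*Step 3: approximation after adding noise.* Let $p$ be the least even integer at least $n^{1/500}$. Put $D=\lfloor p^{1/20}\rfloor$, $s=D^{-1/4}$ and $\boldsymbol\Gamma=(\Gamma_{T_b,1})_{b\le B}$. With an independent $\zeta$ of density $\gamma_B$, define
$$X=\sqrt{1-s^2}\,(2m\Sigma)^{-1/2}\sum_{j=1}^{m-1}\boldsymbol\Gamma(Y_j)+s\zeta .$$
For $\xi$ in the complex polydisc of radius $D^{10}$, let every $G_j$ equal
$$G=\sqrt{1-s^2}\;\xi\cdot(2m\Sigma)^{-1/2}\boldsymbol\Gamma .$$
By Step 2 and (11), $G$ is 7-tame, and
$$|G|=O(p^2n^{-1/2}),\qquad m\|G\|^2\le|\xi|^2\le p^2,\qquad m[G]=O(p^9n^{-1/2}).$$
Taylor expansion gives $\prod a_j=\exp(-(1-s^2)\xi\cdot\xi/4+o(1))$. By Lemma 4, the holomorphic function
$$\psi(\xi)=e^{(1-s^2)\xi\cdot\xi/4}\,\Psi\prod a_j$$
equals $1+o(1)$ on the polydisc, and $\psi(0)=1$.

For real $|\xi|\le D^3$, the second part of Lemma 4 shows that $X$ has characteristic function $e^{-|\xi|^2/4}\psi+O(e^{-p/2})$. For larger $\xi$ its modulus is at most $e^{-s^2|\xi|^2/4}$. Lemma 2 now shows that the law of $X$ is within $O(D^{-6})$ of $\gamma_B$.

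Let $\Xi$ be an independent centered normal vector with covariance $s^2m\Sigma/(1-s^2)$. After rescaling, we have
$$d_{TV}\Big(\mathbb E\mathbf G+\sum_{j\ge1}\boldsymbol\Gamma(Y_j)+\Xi,\ \mathbf G\Big)=O(D^{-6}+Bs^2).$$

*Step 4: removal of the noise.* By (10), the vector $\mathbf N-\mathbb E\mathbf G-\sum_{j\ge1}\boldsymbol\Gamma(Y_j)$ has length $O(\sqrt Bp^{61})\le n^{0.13}$, except with probability $O(1/n)$. By Step 2, $\Xi$ has standard deviation at least $n^{0.49}$ in every direction. Hence
$$d_{TV}(\mathbf N+\Xi,\mathbf G)=O(D^{-6}+Bs^2+n^{-1/3}).$$
Round both vectors. The first becomes $\mathbf N+\operatorname{round}(\Xi)$. By (12), its distance from $\mathbf N$ is $O(Bsn^\varepsilon)$. Since $s\asymp n^{-1/40000}$, all these errors are $O(1/u)$. ∎

## 5 Proposed test

Theorem 1 allows DFTT to keep its statistic and use a derived reference distribution. Let $\bar q_n$ be the positive part of $q_n$ for $T=\log20$, normalized to have sum 1.

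1. Compute $N_1$.
2. Draw an independent uniform $V\in[0,1]$, and compute $W=\sum_{k<N_1}\bar q_n(k)+V\bar q_n(N_1)$.
3. Output the p-value $2\min(W,1-W)$.

The second level of SP800-22 has two parts. The proportion test counts p-values below $0.01$, and the uniformity test uses ten equal cells.

**Corollary 9.** Let $n\to\infty$ through admissible lengths, fix $\varepsilon>0$, and put $a_*=0.095/k_2\approx3.7903$.

(i) The Kolmogorov distance of the usual p-value from the uniform law has exact order $n^{-1/2}$ if $a=a_*$. It has a positive limit for every other fixed $a>0$.

(ii) The proposed p-value is within $O(n^{-1+\varepsilon})$ of the uniform law in total variation.

(iii) With $M$ independent sequences, the rejection probabilities of both second-level tests differ from their values for exactly uniform p-values by $O(\sqrt{M/n})$ when $a=a_*$. For the proposed p-value the difference is $O(\sqrt M\,n^{-1+\varepsilon})$.

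*Proof.* Summing Theorem 1 shows that $(N_1-0.95m)/\sigma$ is within $O(n^{-1/2})$ of the standard normal law in Kolmogorov distance. It also has atoms of order $n^{-1/2}$. This gives (i). If $N_1$ had law $\bar q_n$, then $W$ would be uniform, which gives (ii).

Both second-level tests depend only on the counts in eleven fixed cells. If the cell probabilities have error $O(\epsilon_0)$, the relative entropy of $M$ samples is $O(M\epsilon_0^2)$. Pinsker's inequality gives (iii). ∎

To avoid the auxiliary variable $V$, one can keep the usual p-value and compute its cell probabilities from $\bar q_n$. This carries out the correction suggested in [7] without simulation.

## 6 Evaluation of the reference distribution

The constant $Q_0$ is very large, so the theorems give no numerical guarantee at practical lengths. We therefore compare the formula with published data. No parameter is fitted.

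### 6.1 Proportion of small p-values

Iwasaki and Umeno [4] counted the p-values below $0.01$ in 1000 sets of 1000 sequences, generated by Mersenne Twister (MT) and by AES. Table 1 compares their counts with the predictions of $q_n$, rounded to the nearest ten. The sampling standard deviation is about 100. The formula reproduces the irregular dependence on $n$, which comes from the discreteness of $N_1$.

*Table 1. Number of p-values below 0.01.*

| $n$ | $a=4$: formula | MT | AES | $a=3.8$: formula | MT | AES |
|---|---|---|---|---|---|---|
| $10^3$ | 15990 | 16030 | 15749 | 7090 | 7016 | 6942 |
| $5\cdot10^3$ | 13700 | 13553 | 13599 | 9560 | 9424 | 9530 |
| $10^4$ | 10870 | 10974 | 10720 | 10870 | 10974 | 10720 |
| $10^5$ | 12420 | 12291 | 12397 | 9740 | 9592 | 9710 |
| $10^6$ | 12220 | 12306 | 12424 | 10220 | 10349 | 10466 |

### 6.2 Uniformity of p-values

Table 2 compares the formula with Haramoto's Monte Carlo estimates [7, Table 11] for $n=10^6$ and $a=3.8$.

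*Table 2. Probability that the p-value lies in the cell from $k/10$ to $(k+1)/10$.*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Formula | .1012 | .0987 | .1023 | .0964 | .1015 | .1012 | .0963 | .1015 | .0979 | .1031 |
| Simulation | .1012 | .0987 | .1023 | .0964 | .1015 | .1012 | .0963 | .1014 | .0979 | .1031 |

## 7 Conclusion

For admissible lengths, we derived the reference distribution of DFTT from the null hypothesis alone, with total error $O(n^{-1+\varepsilon})$. With this distribution, the second-level tests are asymptotically valid for up to $n^{2-\varepsilon}$ sequences. For the same lengths, we obtained the law in total variation of spectral histograms with bins of probability at least $n^{-c}$.

Two questions remain. Our proof does not cover lengths such as twice a prime, because the blocks of types B and C need a small divisor of $n$. It also does not give error constants that are useful at $n=10^6$.
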